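\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,xspace}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rd}{\textsc{Resolve Delegation}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\WO}{\ensuremath{\mathsf{W[1]}}\xspace}
\newcommand{\GG}{\mathcal G}
\newcommand{\zin}{z_{\mathrm{in}}}
\newcommand{\zout}{z_{\mathrm{out}}}

\title{Short Proofs for the Parameterized Hardness of Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Hardness Proofs for Liquid Democracy}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy a voter may name several acceptable delegates. The \rd problem asks whether one delegate can be picked for each such voter so that nobody casts more than $\lambda$ votes. Dey, Maiti and Sharma proved that it is \NP-complete with three sinks, \NP-complete when $\lambda$ and the maximum degree are $3$, and \WO-hard parameterized by treewidth. Each of their three reductions starts from a different specialized hardness theorem. We prove all three results directly from \textsc{Vertex Cover}, \textsc{3-SAT} and \textsc{Clique}. The first takes a few lines and needs only two sinks. The other two come from a single gadget, a ring of sinks that stores an integer. All the graphs we construct are bipartite and acyclic. We also replace the two branching algorithms of the same authors by direct enumeration.
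\end{abstract}

\section{Introduction}

Liquid democracy lets a voter hand her vote to someone she trusts, who may pass it on together with his own. Votes can therefore pile up with a few people. One remedy is to let voters list several delegates and to leave the choice among them to the system. The lists form a directed \emph{delegation graph}, whose sinks are the people who vote in person. In \rd we must keep one outgoing edge at every other vertex so that no sink collects more than $\lambda$ votes.

The main result of Dey, Maiti and Sharma~\cite{DMS} is that this problem stays hard under each of three restrictions: few sinks, small $\lambda$ and degree, and small treewidth (their Theorems 1--3). This note gives a simpler proof of that result.

\subsection{Related Work}

G\"olz et al.~\cite{GKMP} introduced the optimization version of the problem and related it to confluent flows~\cite{CKL}. The three reductions of~\cite{DMS} start from the directed two disjoint paths problem~\cite{FHW}, from \textsc{3-SAT} with exactly two occurrences of each literal~\cite{BKS}, and from \textsc{Minimum Maximum Outdegree}~\cite{Sze}. In the first and third cases most of the work lies in the cited theorem. For instance, Szeider's reduction~\cite{Sze} from \textsc{Partitioned Clique} uses eight families of vertices to select vertices, select edges and compare the selections.

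Hardness for treewidth can also be read off from results on bin packing, with sinks as bins. Jansen et al.~\cite{JKMS} proved \textsc{Unary Bin Packing} \WO-hard in the number of bins, by way of vector packing and non-averaging sets. Bringmann et al.~\cite{BDW} recently obtained a tight lower bound for it. Bodlaender, Hanaka and Otachi~\cite{BHO} give a short proof that the version with two allowed bins per item is XNLP-complete for pathwidth and XALP-complete for treewidth, starting from the corresponding theorems on orientations (see~\cite{BCW}). These routes yield more than \WO-hardness for treewidth, but each rests on a substantial earlier reduction.

We borrow several ideas. Simulating weights by voters who have no choice is standard and is used in~\cite{DMS}. The Boolean case of our ring is essentially the graph balancing reduction of Ebenlendr, Kr\v{c}\'al and Sgall~\cite{EKS}, whose gadget also appears in~\cite{DMS}, combined with Tovey's cycle of implications~\cite{Tov}. Our encoding of \textsc{Clique} by forbidden pairs of coordinates is the one Chan~\cite{Cha} used for covering by boxes. The two-sink reduction is in the spirit of hardness proofs for balanced connected partitions~\cite{DyF}. Balanced branchings~\cite{BY} are also closely related, and we claim no priority for the two-sink statement.

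\subsection{Our Contribution}

Our proofs of the three hardness theorems use only textbook facts: \textsc{Vertex Cover} and \textsc{3-SAT} are \NP-complete~\cite{Kar}, and \textsc{Clique} is \WO-hard~\cite{DoF}. Table~\ref{tbl} compares them with the earlier proofs.

There are two simplifications. For the number of sinks we avoid disjoint paths altogether: the instance is the incidence graph of a \textsc{Vertex Cover} instance with two sinks added. For treewidth we show that a ring with voters of two alternating weights stores an integer, which can be read from the spare capacity of any of its sinks. A pigeonhole argument verifies this, and no edge selection gadget or special set of integers is needed. We have not seen this integer version of the ring elsewhere. The earlier reduction for $(\lambda,\Delta)$ was already short. The gain there is that the result no longer needs a construction of its own, or a restricted form of \textsc{3-SAT}.

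\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
\textbf{Parameter} & \textbf{Starting point in~\cite{DMS}} & \textbf{Starting point here}\\\hline\hline
number of sinks & two disjoint paths~\cite{FHW} & \textsc{Vertex Cover} [Theorem~\ref{thm:t}]\\\hline
$(\lambda,\Delta)$ & restricted \textsc{3-SAT}~\cite{BKS} & \textsc{3-SAT} [Theorem~\ref{thm:ld}]\\\hline
treewidth & weighted orientation~\cite{Sze} & \textsc{Clique} [Theorem~\ref{thm:tw}]\\\hline
\end{tabular}
\smallskip
\caption{The hardness results and what their proofs assume.}\label{tbl}
\end{table}

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. A \emph{sink} is a vertex of out-degree $0$, and \emph{acyclic} means without directed cycles. Bipartiteness, the maximum degree $\Delta$ and treewidth refer to the underlying undirected graph. A \emph{tree decomposition} is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth is the least possible width.

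\subsection{Problem Definition}

A \emph{resolution} of a directed graph keeps exactly one outgoing edge at every non-sink.

\begin{definition}[\rd]
Given a directed graph $\GG$ and an integer $\lambda$, decide whether $\GG$ has an acyclic resolution in which every sink is reached by at most $\lambda$ vertices, itself included.
\end{definition}

The problem is in \NP, with the resolution as certificate. Acyclicity is required in the informal description in~\cite{DMS} but not in the formal definition there. All proofs below hold under both readings.

It is convenient to work with weights. A \emph{weighted instance} is an acyclic directed graph with a positive integer weight $w(v)$ on each non-sink $v$ and a nonnegative integer capacity $c(z)$ on each sink $z$. In a resolution, the \emph{load} of a sink is the total weight of the non-sinks that reach it. The resolution is \emph{valid} if no sink has a load above its capacity.

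\begin{lemma}\label{lem:pad}
Let $C$ be the largest capacity in a weighted instance. Attach $w(v)-1$ new leaves pointing to each non-sink $v$, and $C-c(z)$ new leaves pointing to each sink $z$. The resulting graph, with $\lambda=C+1$, is a yes-instance of \rd if and only if the weighted instance has a valid resolution.
\end{lemma}

\begin{proof}
The leaves have no choice, so the resolutions of the two graphs correspond. A sink $z$ of load $L$ is reached by $1+(C-c(z))+L$ vertices of the new graph. This is at most $C+1$ exactly when $L\le c(z)$. \qed
\end{proof}

Attaching these leaves preserves the set of sinks, acyclicity, bipartiteness and any positive upper bound on the treewidth. All weights and capacities below are polynomially bounded, so it takes polynomial time.

\section{Results: Algorithmic Hardness}

We begin with the number of sinks.

\begin{definition}[\textsc{Vertex Cover}]
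Given an undirected graph $G$ with $n$ vertices and $m$ edges, and an integer $0\le k\le n$, decide whether some set of at most $k$ vertices meets every edge.
\end{definition}

The idea is to let edges delegate to their endpoints, and to make them too heavy for one of the two sinks.

\begin{theorem}\label{thm:t}
For every fixed $t\ge2$, and in particular for $t=3$, \rd is \NP-complete on bipartite acyclic graphs with exactly $t$ sinks. Hence it is para-\NP-hard parameterized by the number of sinks.
\end{theorem}

\begin{proof}
Given an instance $(G,k)$ of \textsc{Vertex Cover}, create
\begin{itemize}
\item a sink $\zin$ of capacity $m(n+1)+k$ and a sink $\zout$ of capacity $n$;
\item for each vertex of $G$, a voter of weight $1$ pointing to both sinks;
\item for each edge of $G$, a voter of weight $n+1$ pointing to the voters of its two endpoints.
\end{itemize}
This graph is acyclic, and it is bipartite with the vertex voters as one side.

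Given a vertex cover $S$ with $|S|\le k$, send $S$ to $\zin$, the other vertices to $\zout$, and each edge to an endpoint in $S$. This resolution is valid.

Conversely, take a valid resolution and let $S$ be the set of vertices sent to $\zin$. An edge voter is too heavy for $\zout$, so it reaches $\zin$, through an endpoint in $S$. Thus $S$ is a vertex cover. The load of $\zin$ is $m(n+1)+|S|$, so $|S|\le k$.

Now apply Lemma~\ref{lem:pad} and add $t-2$ isolated vertices. \qed
\end{proof}

The other two results share one reduction, which we state for formulas with integer variables.

\begin{definition}[Threshold formula]
Let $d\ge1$ be an integer, and let $x_1,\dots,x_k$ be variables with values in $\{0,\dots,d\}$. A \emph{term} is a variable $x$ or its complement $\bar x=d-x$. A \emph{test} is an inequality $y\le a$, where $y$ is a term and $a\in\{0,\dots,d-1\}$. A \emph{clause} is a nonempty disjunction of tests on distinct terms. A \emph{threshold formula} is a conjunction of clauses $C_1,\dots,C_m$, where $m\ge 1$.
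\end{definition}

Each variable becomes a ring with one sink for $x$ and one for $\bar x$ per clause. The load that the ring puts on a sink will be a constant plus the value of its term. A clause becomes a single voter who has to find a sink with enough room.

\begin{lemma}\label{lem:ring}
From a threshold formula one can construct, in time polynomial in $k$, $m$ and $d$, a bipartite weighted instance of treewidth at most $4k$ that has a valid resolution if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Read the index $m+1$ as $1$. For every $j\in[m]$ create
\begin{itemize}
\item for each term $y$, a sink $s(y,j)$, of capacity $2d^2+a$ if $C_j$ contains a test $y\le a$, and of capacity $2d^2$ otherwise;
\item for each variable $x$, $d$ \emph{heavy} voters of weight $2d$ pointing to $s(x,j)$ and $s(\bar x,j)$, and $d$ \emph{light} voters of weight $2d-1$ pointing to $s(\bar x,j)$ and $s(x,j+1)$;
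\item a \emph{clause voter} $q_j$ of weight $d$ pointing to $s(y,j)$ for each term $y$ tested in $C_j$.
\end{itemize}
Every edge goes from a non-sink to a sink, so the graph is bipartite and acyclic.

The $2m$ sinks and the $2md$ heavy and light voters belonging to $x$ form the \emph{ring} of $x$. We say that the ring \emph{stores} $p\in\{0,\dots,d\}$ if, for every $j$, its voters split as follows:
\[
s(x,j)\xleftarrow{\;p\;}\boxed{d\text{ heavy}}\xrightarrow{d-p}s(\bar x,j)\xleftarrow{\;p\;}\boxed{d\text{ light}}\xrightarrow{d-p}s(x,j+1).
\]

\emph{In a valid resolution every ring stores a value.} Only $d$ light voters point to any one sink. So $d+1$ ring voters at a sink would weigh at least $d(2d-1)+2d=2d^2+d$, which exceeds every capacity. A ring has $2md$ voters and $2m$ sinks, so each sink receives exactly $d$ of them. Hence, if one box in the picture sends $p$ voters left and $d-p$ right, the next box must also send $p$ voters left. Going around the ring proves the claim.

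\emph{Reading the values.} Suppose that the rings store an assignment, and identify each term with its value. Then $s(y,j)$ receives $y$ heavy and $d-y$ light voters, of total weight
\[
d(2d-1)+y=2d^2-d+y.
\]
This is at most $2d^2$, so it is within the capacity. If $C_j$ contains the test $y\le a$ and $q_j$ chooses $s(y,j)$, the load becomes $2d^2+y$. This is within the capacity $2d^2+a$ exactly when the test holds. No other clause voter points to this sink. So the clause voters can all be placed if and only if the stored assignment satisfies every clause. Since every assignment can be stored, the equivalence follows.

\emph{Treewidth.} Arrange the bags
\[
B_j=\{q_j\}\cup\bigcup_{i\in[k]}\{s(x_i,1),\,s(x_i,j),\,s(\bar x_i,j),\,s(x_i,j+1)\},\qquad j=1,\dots,m,
\]
along a path. Each sink and each clause voter occurs in consecutive bags, and $B_j$ contains all neighbors of $q_j$. Each ring voter has both of its neighbors in some $B_j$. Attach to that bag a new bag consisting of the voter and these two neighbors. This gives a tree decomposition of width at most $4k$. \qed
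\end{proof}

Taking $d=1$ gives the result for $(\lambda,\Delta)$.

\begin{definition}[\textsc{3-SAT}]
Given a Boolean CNF formula with one, two or three distinct literals in each clause, decide whether it is satisfiable.
\end{definition}

\begin{theorem}\label{thm:ld}
\rd is \NP-complete for $\lambda=3$ on bipartite acyclic graphs in which the in-degree and out-degree of each vertex sum to at most $3$. Hence it is para-\NP-hard parameterized by $(\lambda,\Delta)$.
\end{theorem}

\begin{proof}
An instance of \textsc{3-SAT} is a threshold formula with $d=1$: read $0$ as true, and a literal $y$ as the test $y\le0$. Apply the constructions of Lemmas~\ref{lem:ring} and~\ref{lem:pad}. Every capacity is $2$, heavy voters have weight $2$, and the other voters have weight $1$. So $\lambda=3$, and the only leaves added are one per heavy voter. A sink is adjacent to one heavy voter, one light voter and at most one clause voter. Heavy voters have degree $3$, light voters have degree $2$, and clause voters have degree at most $3$. \qed
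\end{proof}

Taking $d$ large and $k$ small gives the result for treewidth.

\begin{definition}[\textsc{Clique}]
Given an undirected simple graph $G$ with $n$ vertices and a parameter $k$ with $2\le k\le n$, decide whether $G$ has $k$ pairwise adjacent vertices.
\end{definition}

\begin{theorem}\label{thm:tw}
\rd is \WO-hard parameterized by treewidth, even on bipartite acyclic graphs.
\end{theorem}

\begin{proof}
Let $(G,k)$ be an instance of \textsc{Clique} with vertex set $\{0,\dots,d\}$, where $d=n-1\ge1$. For all $1\le h<i\le k$ and every ordered pair $(u,v)$ of equal or non-adjacent vertices, take the clause
\[
(x_h\le u-1)\vee(\bar x_h\le d-u-1)\vee(x_i\le v-1)\vee(\bar x_i\le d-v-1).
\]
Omit the inequalities with right-hand side $-1$, which never hold. As $d\ge1$, the clause remains nonempty. It says precisely that $(x_h,x_i)\ne(u,v)$. So an assignment satisfies all clauses if and only if $x_1,\dots,x_k$ are distinct and pairwise adjacent. There are at most $k^2n^2$ clauses. Lemmas~\ref{lem:ring} and~\ref{lem:pad} therefore give, in polynomial time, an equivalent instance of \rd that is bipartite, acyclic and of treewidth at most $4k$. \qed
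\end{proof}

\begin{corollary}
Assuming the Exponential Time Hypothesis, \rd on $N$-vertex graphs of treewidth at most $w$ cannot be solved in time $f(w)N^{o(w)}$ for any computable function $f$.
\end{corollary}

\begin{proof}
Under that hypothesis, \textsc{Clique} has no $g(k)n^{o(k)}$-time algorithm for any computable $g$~\cite{CHKX}. The reduction above has $w=4k$ and $N=n^{O(1)}$. \qed
\end{proof}

This bound can also be deduced from~\cite{BDW}.

\section{FPT Algorithms}

The two search tree algorithms of~\cite{DMS} (their Theorems 4 and 5) can be replaced by enumeration. The first proof uses their observation that a voter adjacent to many sinks always finds an unused one.

\begin{theorem}
\rd on $n$-vertex graphs with $k\ge1$ non-sinks can be solved in time $(2k)^k n^{O(1)}$.
\end{theorem}

\begin{proof}
At each vertex with more than $k$ edges to sinks, retain any $k$ of these edges and discard the others. Suppose a solution uses a discarded edge $(v,z)$. It has only $k-1$ other edges, so some retained edge $(v,z')$ leads to a sink that no edge of the solution enters. Replace $(v,z)$ by $(v,z')$. This creates no cycle, $z'$ gets at most as many votes as $z$ had, and no other sink gains votes. Repeating this step gives a solution without discarded edges. After the discarding, every out-degree is at most $(k-1)+k$, so there are fewer than $(2k)^k$ resolutions to try. \qed
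\end{proof}

\begin{theorem}
\rd on $n$-vertex graphs can be solved in time $2^r n^{O(1)}$, where $r$ is the number of edges that a resolution deletes.
\end{theorem}

\begin{proof}
Let $d_v$ be the out-degree of the non-sink $v$. Then $r=\sum_v(d_v-1)$, and the number of resolutions is $\prod_v d_v\le\prod_v2^{d_v-1}=2^r$. Try them all. \qed
\end{proof}

\section{Conclusion and Future Direction}

The three hardness theorems for \rd follow from textbook problems by two small constructions. On acyclic graphs the bound $t\ge2$ in Theorem~\ref{thm:t} is best possible unless $\mathsf P=\NP$, since a single sink receives every vote.

Lemma~\ref{lem:ring} only assigns weighted items to bins, so it may shorten hardness proofs for other capacitated problems. Its rings are long, however, and it does not recover the hardness for treedepth that follows from~\cite{JKMS}. We leave open whether the ring can be adapted to give an equally short proof that \textsc{Unary Bin Packing} is \WO-hard in the number of bins.

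\end{document}
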